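# On the Time Needed to Decide Whether the Complementary Cones Cover the Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A square matrix $M$ of order $n$ is a Q-matrix if the problem

$$w=Mz+q,\qquad w\ge 0,\quad z\ge 0,\quad w^Tz=0$$

is solvable for every $q$, that is, if the $2^n$ complementary cones of $M$ cover $R^n$. We determine, under a standard complexity hypothesis, the leading term in the exponent of the time needed to recognize these matrices.

Fix $\varepsilon>0$. We show that a Boolean formula in conjunctive normal form with $\nu$ variables, bounded clause length and a bounded number of occurrences of each variable can be converted in polynomial time into an integer matrix of order at most $(1+\varepsilon)\sqrt{\nu}+O(1)$, which is a Q-matrix if and only if the formula is unsatisfiable.

Hence, if the Strong Exponential Time Hypothesis holds, Q-matrices cannot be recognized in time $2^{(1-\varepsilon)n^2}$ times a polynomial in the input length. An exhaustive search takes time $2^{n^2+O(n)}$ times such a polynomial, so the coefficient of $n^2$ is exact. Under the weaker Exponential Time Hypothesis the time is still $2^{\Omega(n^2)}$. These conditional lower bounds hold for nondegenerate matrices which are triangular apart from one row, and they apply to $Q_0$-matrices as well.

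## 1. INTRODUCTION

1.1. Given an $n\times n$ matrix $M$ and $q\in R^n$, the linear complementarity problem asks for $w,z\in R^n$ with

$$w=Mz+q,\qquad w\ge0,\quad z\ge0,\quad w^Tz=0. \tag{1}$$

The vectors $q$ for which (1) is solvable form the union of the $2^n$ complementary cones of $M$. When this union is $R^n$, $M$ is called a *Q-matrix*.

1.2. Murty [13] related the number of solutions of (1) to the principal subdeterminants of $M$. The number is finite for all $q$ exactly when none of them vanishes, and it is one for all $q$ exactly when they are all positive. When none of them vanishes, the parity of the number is the same for all nondegenerate $q$. Each of these properties, like the solvability of a single problem (1), can be decided by examining the complementary cones one at a time, in time $2^n$ times a polynomial.

On the covering property his results are partial. A nonnegative matrix is a Q-matrix exactly when its diagonal is positive [13, Theorem 5.2]. Odd parity implies covering [13, Corollary 6.9], but there are Q-matrices of even parity [13, Note 8.17]. This leaves the question whether covering has a general criterion comparable to the others.

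1.3. Kelly and Watson [10] showed that the nondegenerate Q-matrices of order four do not form an open set. Fredricksen, Watson and Murty [7] gave a finite characterization in orders below four. Morris [12] showed that the signs of all the subdeterminants do not determine the Q-property. Finite procedures for every order were given by Gale (see [1]), Naiman and Stone [14], and De Loera and Morris [6]. For recent work on banded matrices see [15].

Chung [4] proved that the solvability of (1) is NP-complete. Coxson [5] and Tseng [16] proved that several matrix classes are coNP-complete to recognize. Reductions of this kind spend at least one row of the matrix on each Boolean choice, so they cannot exclude a running time of $2^{O(n)}$. We know of no published result that excludes such a running time for Q-matrices.

1.4. Our main result, Theorem 5.2, is an unconditional reduction. It represents a sparse formula in nearly $n^2$ Boolean variables by a matrix of order $n$, whose cones leave part of the space uncovered exactly when the formula is satisfiable. It has the following consequences, in which polynomial factors are omitted and $\varepsilon>0$ is arbitrary. The hypotheses are stated in 2.4.

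(a) Under the Exponential Time Hypothesis, recognizing Q-matrices takes time $2^{\Omega(n^2)}$. Thus no criterion for covering can be evaluated in time $2^{O(n)}$, even one which uses the values of all the subdeterminants.

(b) Under the Strong Exponential Time Hypothesis, time $2^{(1-\varepsilon)n^2}$ does not suffice. The exhaustive search of Section 3 is then optimal up to a factor $2^{o(n^2)}$.

(c) Under the nondeterministic form of the latter hypothesis, the Q-property does not even have certificates which can be checked in time $2^{(1-\varepsilon)n^2}$.

1.5. The truth assignment is stored in $q$, about $n$ bits in each coordinate, and complementary cones are used to detect violated clauses. There are two obstacles.

First, all the coordinates of $q$ are arbitrary, including those which belong to the detecting mechanism. A solution must exist however these are chosen. Section 4 gives a general construction which ensures this with few additional rows.

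Second, a cone is specified by only $n$ binary choices. This is enough to guess one stored number, whereas a clause involves several. Section 5 resolves this with the Chinese remainder theorem, and by using the same indices both for storing and for guessing.

Some ingredients are borrowed. The use of a diagonal entry $-1$ to force a binary choice is as in [4]. The argument in 4.7 follows an almost complementary path, as in Lemke [11] and in [13, Sections 6 and 8]. Chinese remaindering was used to reduce dimension in a different fine-grained reduction by Chen [3].

## 2. NOTATION AND PRELIMINARIES

2.1. A *complementary cone* is generated by $n$ vectors, the $j$th of which is the $j$th column of either the unit matrix or $-M$. The cone is *nonsingular* if its generators are linearly independent. $M$ is *nondegenerate* if all its principal subdeterminants are nonzero.

Problem (1) is *feasible* if $Mz+q\ge0$ for some $z\ge0$. $M$ is a *$Q_0$-matrix* if (1) is solvable whenever it is feasible.

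2.2. A *bit* is a variable with values in $\{0,1\}$. We write $y\circ p$ for the componentwise product of two vectors, and $a^+$ for $\max(a,0)$. The *norm* $\|a\|$ of a linear form is the sum of the absolute values of its coefficients. In running times, $\ell$ is the length of the input in binary.

2.3. Let $a(\xi)\le b$ be an integer linear inequality in a vector $\xi$ of bits, and let $\chi$ be a bit. The requirement that it hold when $\chi=1$ is expressed by the single inequality

$$a(\xi)\le b+(\|a\|+|b|)(1-\chi).$$

We then say that the inequality is imposed *conditionally on* $\chi=1$. Conditioning on $\chi=0$ is similar. An equation counts as two inequalities.

2.4. A *$k$-formula* is a conjunction of nonempty clauses, each having at most $k$ literals, on distinct variables. It is a *$(k,D)$-formula* if each variable occurs in at most $D$ clauses. The number of variables is $\nu$. We use three unproved hypotheses [8, 9, 2].

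*Exponential Time Hypothesis* (ETH). For some $c>0$, satisfiability of 3-formulas cannot be decided in time $O(2^{c\nu})$.

*Strong Exponential Time Hypothesis* (SETH). For each $\varepsilon>0$ there is a $k$ such that satisfiability of $k$-formulas cannot be decided in time $O(2^{(1-\varepsilon)\nu})$.

*Nondeterministic SETH* (NSETH). For each $\varepsilon>0$ there is a $k$ such that no nondeterministic algorithm accepts exactly the unsatisfiable $k$-formulas in time $O(2^{(1-\varepsilon)\nu})$.

2.5. *Result* (Impagliazzo, Paturi and Zane [9]). For each $k$ and $\delta>0$ there is a $c$ such that, in time $2^{\delta\nu}\nu^{O(1)}$, any $k$-formula can be written as a disjunction of at most $2^{\delta\nu}$ $k$-formulas on the same variables, each with at most $c\nu$ clauses.

In each of these formulas, at most $\delta\nu$ variables occur more than $kc/\delta$ times. Try all values of those variables, and discard the cases which produce an empty clause. This gives at most $2^{2\delta\nu}$ $(k,D)$-formulas with at most $\nu$ variables each, where $D$ depends only on $k$ and $\delta$. The original formula is unsatisfiable if and only if all of them are.

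## 3. THE COST OF AN EXHAUSTIVE SEARCH

3.1. We first record the bound with which the lower bound is to be compared. The argument is the standard enumeration of the cells of an arrangement, and we claim no novelty for it.

3.2. THEOREM. *Whether a rational matrix of order $n$ is a Q-matrix can be decided in time $2^{n^2+O(n)}\ell^{O(1)}$.*

*Proof.* The facets of the nonsingular complementary cones span at most $K=n2^{n-1}$ hyperplanes. These divide $R^n$ into at most

$$\sum_{i\le n}\binom Ki\le (eK/n)^n=2^{n^2+O(n)}$$

open cells. Each cell lies inside, or is disjoint from, each nonsingular cone. The singular cones have no interior, and all the cones are closed. Hence $M$ is a Q-matrix if and only if every cell lies in a nonsingular cone.

Insert the hyperplanes one at a time, and use linear programming to find which cells are split. Each linear program has $2^{O(n)}$ constraints. Finally test one point of each cell against the $2^n$ cones. ∎

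## 4. MATRICES WHOSE CONES CARRY OUT A GIVEN SET OF TESTS

4.1. Here we reduce a general covering problem to the recognition of Q-matrices. Let $L_1,\dots,L_h$ be integer linear forms on $R^N$. A *test* is a pair $(y,J)$ with $y\in\{0,1\}^N$ and $\emptyset\ne J\subset\{1,\dots,h\}$. The test *catches* $p\in R^N$ if

$$L_j(y\circ p)\ge0\quad\text{for all } j\in J.$$

It *clearly misses* $p$ if $L_j(y\circ p)\le-\tfrac12$ for some $j\in J$.

A *description* of a set $\mathcal T$ of tests is a system of integer linear inequalities in the bits $y$, bits $\mu_1,\dots,\mu_h$, and some auxiliary bits. It is required that $(y,J)\in\mathcal T$ exactly when $y$ and the indicator vector $\mu$ of $J$ can be completed to a solution, and that no solution have $\mu=0$.

The *size* $\sigma$ of the description is the number of auxiliary bits plus the number of inequalities. Its *weight* $W$ is the larger of $N$ and the largest norm of the part of an inequality which involves $y$.

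4.2. THEOREM. *From the forms and a description of $\mathcal T$, one can compute in polynomial time an integer matrix $M$ of order $n$, where*

$$N\le n\le N+\sigma+O(h+\log(N+\sigma)),$$

*with the following properties.*

(a) *$M$ is lower triangular apart from its first row, all its principal subdeterminants are odd, and* (1) *is feasible for every $q$.*

(b) *If every $p>0$ is caught by some test in $\mathcal T$, then $M$ is a Q-matrix.*

(c) *If some $p$ with $\max_i|p_i-1|\le 1/(8W)$ is clearly missed by every test in $\mathcal T$, then $M$ is not a Q-matrix.*

*If the given coefficients have at most $B$ binary digits, the entries of $M$ have $O(B+\log n)$.*

*Proof.*

4.3. Multiply all the forms by 20, so that a clear miss gives a value at most $-10$. Put

$$H=\max(1,\|L_1\|,\dots,\|L_h\|),\qquad \Lambda=2H+2.$$

To the bits of the description add bits $\mu_0,u_1,\dots,u_h$. Then add enough *check digits* to write the number of all these bits in binary. We call all the bits, check digits included, *switches*, and denote their vector by $\xi$. Impose the following *rules of the first kind*.

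(i) The inequalities of the description, conditionally on $\mu_0=0$.

(ii) $\mu_0+\mu_j+u_j=1$ for $j=1,\dots,h$, and $\sum_i y_i+N\mu_0\le N$.

(iii) The number written by the check digits equals the sum of the other switches.

Call $\xi$ *legal* if it obeys these rules. A legal vector with $\mu_0=1$ has $y=0$ and $\mu_j=u_j=0$ for $j\ge1$, and such a vector exists. A legal vector with $\mu_0=0$ determines a test $(y,J)\in\mathcal T$ and has $u_j=1-\mu_j$; every test in $\mathcal T$ arises in this way. By (iii), changing one coordinate of a legal vector makes it illegal.

Next introduce real variables $g_0,\dots,g_h$, called *gauges*, and the *rules of the second kind*

$$g_c-2\Lambda\mu_c\le0,\qquad c=0,\dots,h.$$

Gauge $c$ is *free* in $\xi$ if $\mu_c=1$, and *tied* otherwise. List the rules of both kinds as $a_t(\xi,g)\le b_t$, where $a_t$ is an integer linear form and $b_t$ is an integer.

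4.4. The vector $z$ is $(s,x,g,v)$. Here $s$ is a scalar, $x$ has one coordinate $x_i$ for each switch $\xi_i$, and $v$ has one coordinate $v_t$ for each rule. Write $x(y)$, $x(u_j)$ and $x(\mu_c)$ for the coordinates of $x$ which belong to the named switches. Correspondingly, write

$$w=(w_*,(w_i),(w'_c),(w''_t)),\qquad q=(r_*,(r_i),(r'_c),(r''_t)).$$

Define the *capacities* of the switches and gauges by

$$C_i=s+r_i,\qquad C'_0=\Lambda s+r'_0,\qquad C'_j=\Lambda s+L_j(x(y))+\Lambda x(u_j)+r'_j\quad(j\ge1).$$

The matrix $M$ is defined by taking $w=Mz+q$ to be the system

$$\begin{aligned}
w_*&=s-2\sum_t v_t+r_*,\\
w_i&=C_i-x_i,\\
w'_c&=C'_c-g_c,\\
w''_t&=v_t-2a_t(x,g)+(2b_t+1)s+r''_t .
\end{aligned}\tag{2}$$

The bounds on its order and entries are immediate.

4.5. *Proof of* (a). All rows but the first are lower triangular, with diagonal entries $\pm1$. Modulo 2 the first row is $(1,0,\dots,0)$. So $M$ is unit lower triangular modulo 2, and its principal subdeterminants are odd.

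Let $\xi$ be legal and put $z=(1,(1-\theta)\xi,0,0)$. For small $\theta>0$, (2) shows that $Mz>0$. A large multiple of $z$ is therefore feasible for any given $q$.

4.6. Fix $q$. A *setting* is a pair $(\xi,\eta)$, where $\xi$ gives values to the switches and $\eta\in\{0,1\}^{h+1}$. For a setting and any real $s$, possibly negative, put

$$x_i=\xi_iC_i,\qquad g_c=\eta_cC'_c,\qquad v_t=\bigl(2a_t(x,g)-(2b_t+1)s-r''_t\bigr)^+, \tag{3}$$

and define $w$ by (2). All these quantities are continuous in $s$.

The pairs $(w''_t,v_t)$ are always nonnegative and complementary. The pairs $(w_i,x_i)$ and $(w'_c,g_c)$ are so exactly when all capacities are nonnegative. Conversely, every solution of (1) has the form (3) for some setting.

Each capacity is an affine function of $s$ which does not depend on $\eta$. Its slope is $1$, $\Lambda$, or $\Lambda+L_j(y)+\Lambda u_j$. This is a positive integer for every $\xi$, legal or not. Hence there is a number $s(\xi)$ such that the capacities are all nonnegative exactly when $s\ge s(\xi)$. At least one of them vanishes at $s(\xi)$.

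As $s\to\infty$, the vector $(x,g)/s$ tends to an integer vector $(\xi,\bar g)$, in which $\bar g_c=0$ if $\eta_c=0$ and $\bar g_c\ge1$ otherwise. So $v_t/s$ tends to $0$ if $(\xi,\bar g)$ obeys rule $t$, and to a number at least $1$ if it does not. Therefore

$$w_*\to+\infty\ \text{ if }(\xi,\bar g)\text{ obeys every rule},\qquad w_*\to-\infty\ \text{ otherwise}. \tag{4}$$

4.7. *Claim.* Let $\xi$ be legal. Suppose that at some real $s^*$ every free gauge has nonnegative capacity, while some switch or tied gauge has nonpositive capacity. Then (1) has a solution.

Since the capacities are strictly increasing, $s(\xi)\ge s^*$. Some switch or tied gauge has capacity zero at $s(\xi)$. If $s(\xi)=s^*$, this follows from the assumption. If $s(\xi)>s^*$, it follows because the free gauges then have positive capacity at $s(\xi)$.

Start with the setting $(\xi,0)$. Obtain a second setting by changing the coordinate which belongs to that switch or tied gauge. The two settings give the same $(w;z)$ at $s=s(\xi)$, and so they have the same capacities there. Hence both have nonnegative capacities for all $s\ge s(\xi)$.

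The first setting obeys every rule in the sense of (4). The second violates (iii) if a switch was changed, and a rule of the second kind if a tied gauge was changed.

Joining the two at $s(\xi)$ gives a continuous path along which all the conditions of (1) hold, except perhaps those on the pair $(s,w_*)$. By (4), this pair lies in the open positive quadrant toward one end of the path, and outside the closed quadrant toward the other. Somewhere it lies on the boundary of the quadrant. That point of the path solves (1), which proves the claim.

4.8. *Proof of* (b). Let $q$ be arbitrary. Take a legal $\xi^0$ with $\mu_0=1$, and put $s^*=s(\xi^0)$. In $\xi^0$ only gauge $0$ is free, and the capacity of each gauge $c$ is $\Lambda s+r'_c$. If any capacity other than that of gauge $0$ vanishes at $s^*$, then 4.7 gives a solution. Otherwise

$$\Lambda s^*+r'_0=0,\qquad \Lambda s^*+r'_j>0\ \ (j\ge1),\qquad s^*+r_i>0\ \text{ for every switch } i.$$

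Let $p>0$ be the vector of the numbers $s^*+r_i$ which belong to the switches $y$. Choose a test $(y,J)\in\mathcal T$ which catches $p$, and extend it to a legal $\xi$ with $\mu_0=0$. The free gauges of $\xi$ are those in $J$. For $j\in J$ we have $u_j=0$, so that at $s^*$

$$C'_j=\Lambda s^*+r'_j+L_j(y\circ p)>0 .$$

Gauge $0$ is now tied, and its capacity at $s^*$ is zero. So 4.7 again gives a solution.

4.9. *Proof of* (c). Let $p$ be as in (c). Take $r_i=p_i-1$ for the switches $y$, and

$$r'_0=-\Lambda,\qquad r'_j=2-\Lambda\quad(j\ge1).$$

Let all the other components of $q$ be zero. Suppose that (1) has a solution, of the form (3) for a setting $(\xi,\eta)$. Since $C'_0=\Lambda(s-1)\ge0$, we have $s\ge1$. Hence $w_*=0$, that is,

$$\sum_t v_t=s/2. \tag{5}$$

For a rule of the first kind, $a_t(x)$ differs from $s\,a_t(\xi)$ by at most $1/8$, by the definition of $W$. If $\xi$ violates the rule, then $v_t\ge s-\tfrac14>s/2$, contrary to (5). So $\xi$ is legal, and $v_t=0$ for every rule of the first kind.

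The rule of the second kind for gauge $c$ gives

$$v_t=(2g_c-4\Lambda\mu_cs-s)^+,\qquad g_c\in\{0,C'_c\}.$$

For $j\ge1$ we have $|L_j(x(y))|\le2Hs$ and

$$C'_j=\Lambda(s-1)+2+L_j(x(y))+\Lambda u_js .$$

A free gauge therefore has $C'_c\le2\Lambda s$, and its rule gives $v_t=0$. We show that every tied gauge has $C'_c>s$.

*Case* 1: $\mu_0=1$. Then $c\ge1$, $y=0$ and $u_c=0$. So $C'_c=\Lambda(s-1)+2>s$.

*Case* 2: $\mu_0=0$ and $c\ge1$. Then $u_c=1$. So $C'_c\ge(\Lambda-2H)s=2s$.

*Case* 3: $\mu_0=0$ and $c=0$. The test $(y,J)$ determined by $\xi$ has some $j\in J$ with $L_j(y\circ p)\le-10$. Since $x(y)=y\circ p+(s-1)y$ and $u_j=0$,

$$0\le C'_j\le(\Lambda+H)(s-1)-8 .$$

Thus $\Lambda(s-1)\ge4$, and $C'_0-s=(\Lambda-1)(s-1)-1\ge1$.

It follows that every $v_t$ is either zero or greater than $s$. This contradicts (5), and the theorem is proved. ∎

4.10. *Note.* These matrices always have even parity, so Murty's parity criterion does not apply to them. To see this, take $r_*=-1$ and all other components of $q$ zero.

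The solutions of (1) then have $s=1$. They correspond to the pairs consisting of a legal $\xi$ and an arbitrary choice of $\eta$ on its free gauges, with $\eta$ zero on the tied ones. Every legal $\xi$ has a free gauge, so the number of solutions is even.

Each of these solutions has $n$ positive components, and $M$ is nondegenerate. So the number is the same for all nearby $q$, and by [13, Theorem 6.2] it is even for all nondegenerate $q$.

## 5. ON REPRESENTING A FORMULA BY A MATRIX OF SQUARE-ROOT ORDER

5.1. We now apply Theorem 4.2 to tests which detect violated clauses. In this section the constants in $O(\cdot)$ and $o(\cdot)$ may depend on $k$, $D$ and $\varepsilon$.

5.2. THEOREM. *Fix positive integers $k,D$ and a number $\varepsilon>0$. From a $(k,D)$-formula $\varphi$ with $\nu$ variables, one can compute in polynomial time an integer matrix $M$ of order*

$$n\le(1+\varepsilon)\sqrt\nu+O(1)$$

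*which is a Q-matrix if and only if $\varphi$ is unsatisfiable. The matrix has the properties in* 4.2(a)*, and its entries have $O(n)$ binary digits.*

The formula may have about $n^2$ clauses, so we need a way to select a clause with few bits and few inequalities.

5.3. LEMMA. *Given a nonempty list of $K$ binary words of length $\omega$, put $b=\lceil K^{1/3}\rceil$. One can construct in polynomial time a system of $O(b)$ integer linear inequalities in $O(b\omega)$ bits, whose solutions, restricted to $\omega$ specified bits, are exactly the listed words. The coefficients have $O(b\omega)$ binary digits.*

*Proof.* Arrange the words in a $b\times b\times b$ array, with repetitions if necessary. Let $F(i,j)$ be the integer whose binary expansion is the concatenation of the words in positions $(i,j,1),\dots,(i,j,b)$.

Use a string $X$ of $\omega$ bits, a string $Y$ of $b\omega$ bits, and selector bits $\alpha_i,\alpha'_j,\alpha''_l$ with

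$$\sum_i\alpha_i=\sum_j\alpha'_j=\sum_l\alpha''_l=1 .$$

Read strings as binary integers. For each $j$, impose $Y=\sum_iF(i,j)\alpha_i$ conditionally on $\alpha'_j=1$. For each $l$, require conditionally on $\alpha''_l=1$ that $X$ equal the $l$th segment of $Y$ of length $\omega$. These conditions say exactly that $X$ is the word in the selected position. ∎

*Proof of Theorem* 5.2.

5.4. *Addresses.* Choose an integer $R>2kD$ such that

$$\frac{R+5k}{\sqrt{R^2-2kDR}}<1+\varepsilon. \tag{6}$$

Let $m$ be the least positive integer with $(R^2-2kDR)m^2\ge\nu$.

We distribute the variables among $R^2$ *cells* $(\beta,\rho)\in\{1,\dots,R\}^2$, at most $m^2$ to a cell. Two variables which share a clause must receive different $\beta$ and different $\rho$. This can be done one variable at a time. The variables sharing a clause with the current one exclude at most $2kDR$ cells. The remaining cells cannot all be full, since fewer than $\nu$ variables have been placed.

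Let $B_1,\dots,B_R$ be disjoint sets of $m$ indices each, called *blocks*. Give the variables in cell $(\beta,\rho)$ distinct *addresses* $(a,\rho,j)$, with $a\in B_\beta$ and $1\le j\le m$. Put

$$d_\rho=1+\rho\,R!\,2^m\quad(\rho=1,\dots,R),\qquad \Pi=d_1\cdots d_R .$$

The $d_\rho$ are pairwise coprime. Indeed, a prime dividing two of them would divide their difference, hence $R!\,2^m$, and hence $1$.

A family of integers $Z_a$, one for each index $a$ in the blocks, *encodes* a truth assignment as follows. The variable with address $(a,\rho,j)$ takes the value of the $j$th lowest binary digit of the least nonnegative residue of $Z_a$ modulo $d_\rho$. Since $d_\rho>2^m$, the Chinese remainder theorem shows that every assignment is encoded by integers in $[1,\Pi]$.

5.5. *Coordinates and registers.* Let $\lambda$ and $m'$ be the numbers of binary digits of $k(\Pi+1)$ and $d_R$. Then $\lambda=Rm+O(1)$, $m'=m+O(1)$, and $m'\le\lambda$.

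The coordinates of $R^N$ are indexed by $0$, the blocks, $\lambda-(R-k)m$ *spare* indices, and $k$ further sets of $m'$ indices each. Thus

$$N=(R+2k)m+O(1). \tag{7}$$

A *register* is a list $i_1,\dots,i_l$ of distinct nonzero indices. We identify it with the linear form $\sum_j2^{j-1}x_{i_j}$. The $k$ further sets make up registers $U_1,\dots,U_k$.

For any set of at most $k$ blocks, we can form a register of length $\lambda$ from the spare indices and the other blocks. We say that such a register *avoids* the given blocks.

Put $E=4(3k+1)d_R^{\,k}$. With a positive integer $\Omega$ to be fixed in 5.7, define

$$\Delta(x)=\Omega\Bigl(\sum_{i\ne0}x_i-x_0\Bigr),\qquad \Delta_\beta(x)=\Omega\Bigl(\sum_{i\in B_\beta}x_i-x_0\Bigr).$$

5.6. *The tests.* Every test has $y_0=1$. Coordinates of $y$ on which no condition is stated are arbitrary. There are three families.

*Range tests.* The set $J$ consists of one of the two forms

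$$-\Delta,\qquad \Delta-(\Pi+1)x_0 .$$

Exactly one $y_i$ with $i\ne0$ equals $1$.

*Integrality tests.* For each $\beta$, fix a register $T_\beta$ of length $\lambda$ avoiding $B_\beta$, and put $A_\beta=\Delta_\beta-T_\beta$. The set $J$ consists of the two forms

$$EA_\beta-x_0,\qquad (E-1)x_0-EA_\beta .$$

Exactly one $y_a$ with $a\in B_\beta$ equals $1$.

*Clause tests.* Consider a clause with $\kappa\le k$ literals. Let its $t$th variable lie in cell $(\beta_t,\rho_t)$ and have address $(a_t,\rho_t,j_t)$. Let $f_t$ be the value which makes the $t$th literal false. The list $\tau$ of these cells is the *type* of the clause.

The $\beta_t$ are distinct, and so are the $\rho_t$. Put $d_\tau=\prod_td_{\rho_t}$. Choose integers $c_t\in[0,d_\tau)$ congruent to $1$ modulo $d_{\rho_t}$, and to $0$ modulo $d_{\rho_{t'}}$ for $t'\neq t$. Fix a register $T_\tau$ of length $\lambda$ avoiding $B_{\beta_1},\dots,B_{\beta_\kappa}$, and put

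$$A_\tau=\sum_{t=1}^{\kappa}c_t(\Delta_{\beta_t}-U_t)-d_\tau T_\tau .$$

The set $J$ consists of the two forms $x_0\pm2A_\tau$, which depend only on the type. For each $t\le\kappa$, we require that:

- $a_t$ be the only index in $B_{\beta_t}$ at which $y$ equals $1$;
- $U_t(y)\le d_{\rho_t}-1$;
- the $j_t$th lowest binary digit of $U_t(y)$ be $f_t$.

The number of types is at most $kR^{2k}$. So the total number of forms is $h=O(1)$.

5.7. *The description.* List one word for each of the two range forms, one for each block, and one for each clause. Each word contains the indicator vector $\mu$ of the corresponding set $J$.

For $t=1,\dots,k$, the word also has fields holding the position of $a_t$ in its block, the number $j_t$, the bit $f_t$, and a bit $\gamma_t$. We put $\gamma_t=1$ if the word belongs to a clause with at least $t$ literals. Otherwise all four fields are zero.

There are $O(m^2)$ words, of length $O(\log(m+1))$. Lemma 5.3 selects one of them using $o(m)$ bits and inequalities.

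Add the equation $y_0=1$. Apart from the conditions on the digits $f_t$, the remaining requirements of 5.6 amount to $O(1)$ linear conditions for each possible $J$. For example, the condition on $B_{\beta_t}$ says that the $y_i$ in that block sum to $1$, and that their sum weighted by position equals the corresponding field. Impose these conditionally on $\mu_j=1$, for one form $j$ in $J$.

For the digit conditions, add bits $\theta_{tj}$, where $1\le t\le k$ and $1\le j\le m$, with

$$\sum_j\theta_{tj}=\gamma_t,\qquad \sum_j j\,\theta_{tj}=j_t .$$

Conditionally on $\theta_{tj}=1$, require that the $j$th bit of the register $U_t$ equal $f_t$. These bits and inequalities are shared by all the types.

We have obtained a description with $km+o(m)$ auxiliary bits and $2km+o(m)$ inequalities. Its coefficients have $O(m)$ binary digits, and it does not involve $\Omega$. Let $W$ be its weight, and set

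$$\Omega=8WE\,2^\lambda(\Pi+1).$$

Let $M$ be the matrix given by Theorem 4.2. By (7), its order is $(R+5k)m+o(m)$. By (6), this is at most $(1+\varepsilon)\sqrt\nu+O(1)$. Its entries have $O(m)=O(n)$ binary digits. It remains to verify the hypotheses of 4.2(b) and 4.2(c) in the two cases.

5.8. *Two estimates.* Let $p_0=1$, and write $p_i=1+\zeta_i/\Omega$ for $i\ne0$. If $y_0=1$, and $a$ is the only index in $B_\beta$ with $y_a=1$, then $\Delta_\beta(y\circ p)=\zeta_a$. Similarly, in a range test which selects the index $i$, we have $\Delta(y\circ p)=\zeta_i$.

Suppose that $0<\zeta_i<\Pi+1$ for all $i\ne0$. Then every register $U$ of length at most $\lambda$ satisfies

$$|U(y\circ p)-U(y)|\le\frac{2^\lambda(\Pi+1)}{\Omega}\le\frac1{2E}. \tag{8}$$

Suppose also that $|\zeta_a-Z_a|\le2/E$ for integers $Z_a$, for all $a$ in the blocks. For a clause test of type $\tau$, define the integer

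$$G=\sum_{t=1}^\kappa c_t\bigl(Z_{a_t}-U_t(y)\bigr)-d_\tau T_\tau(y).$$

By (8) and the choice of $E$,

$$|A_\tau(y\circ p)-G|\le\frac{(3k+1)d_\tau}{E}\le\frac14. \tag{9}$$

5.9. *Suppose that $\varphi$ is unsatisfiable.* Let $p>0$. We show that some test catches $p$. By homogeneity we may assume that $p_0=1$.

If some $\zeta_i\le0$ or some $\zeta_i\ge\Pi+1$, a range test catches $p$. So assume that $0<\zeta_i<\Pi+1$ for all $i\ne0$.

Suppose that, for some $a\in B_\beta$, the distance from $\zeta_a$ to the nearest integer is at least $2/E$. Take an integrality test which selects $a$ and has $T_\beta(y)=\lfloor\zeta_a\rfloor$. By (8), $A_\beta(y\circ p)$ lies in $[1/E,\,1-1/E]$. So this test catches $p$.

In the remaining case, each $\zeta_a$ is within $2/E$ of an integer $Z_a\in[0,\Pi+1]$. These integers encode an assignment, which violates some clause. For this clause, select the indices $a_t$, and let $U_t(y)$ be the least nonnegative residue of $Z_{a_t}$ modulo $d_{\rho_t}$. The conditions on the $U_t$ in 5.6 then hold. The number

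$$\frac1{d_\tau}\sum_tc_t\bigl(Z_{a_t}-U_t(y)\bigr)$$

is an integer in $[0,k(\Pi+1)]$. We may take it as $T_\tau(y)$, because $T_\tau$ is disjoint from the blocks and registers already used. Then $G=0$, and by (9) both forms $x_0\pm2A_\tau$ are positive at $y\circ p$.

Thus every $p>0$ is caught, and $M$ is a Q-matrix by 4.2(b).

5.10. *Suppose that $\varphi$ is satisfiable.* Encode a satisfying assignment by integers $Z_a\in[1,\Pi]$. Put $p_0=1$, put $\zeta_a=Z_a$ on the blocks, and put $\zeta_i=1$ at the other nonzero indices. Then $|p_i-1|\le\Pi/\Omega\le1/(8W)$ for all $i$. We show that every test clearly misses $p$.

In a range test, the form has value at most $-1$.

In an integrality test, (8) shows that $A_\beta(y\circ p)$ is within $1/(2E)$ of an integer. If this integer is at most $0$, the first form is at most $-\tfrac12$. If it is at least $1$, the second form is at most $-\tfrac12$.

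In a clause test, suppose that $G=0$. Reducing modulo $d_{\rho_t}$ gives $U_t(y)\equiv Z_{a_t}$. Since $0\le U_t(y)<d_{\rho_t}$, the number $U_t(y)$ is the least nonnegative residue of $Z_{a_t}$. The digit conditions then say that every literal of the clause is false, which is impossible. So $|G|\ge1$. By (9), $|A_\tau(y\circ p)|\ge\tfrac34$, and one of the two forms is at most $-\tfrac12$.

By 4.2(c), $M$ is not a Q-matrix. This proves Theorem 5.2. ∎

## 6. THE LOWER BOUNDS

6.1. Let $\mathcal M$ be the class of integer matrices with the properties in 4.2(a). Its members are nondegenerate. Since (1) is always feasible for them, a member of $\mathcal M$ is a $Q_0$-matrix if and only if it is a Q-matrix. So the results below apply to both properties.

6.2. THEOREM. *Consider the problem of deciding whether a given matrix of order $n$ in $\mathcal M$ is a Q-matrix.*

(a) *If ETH holds, there is a $\gamma>0$ such that the problem cannot be solved in time $2^{\gamma n^2}\ell^{O(1)}$.*

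(b) *If SETH holds, then for every $\varepsilon>0$ it cannot be solved in time $2^{(1-\varepsilon)n^2}\ell^{O(1)}$.*

(c) *If NSETH holds, then for every $\varepsilon>0$ no nondeterministic algorithm with running time $2^{(1-\varepsilon)n^2}\ell^{O(1)}$ accepts, among the matrices in $\mathcal M$, exactly the Q-matrices.*

*Proof.* Suppose that the problem can be solved in time $2^{\gamma n^2}\ell^{O(1)}$, where $0<\gamma<1$. Fix $k$ and $0<\delta<1$.

Given a $k$-formula with $\nu$ variables, apply 2.5. Then apply Theorem 5.2, with $\delta$ in place of $\varepsilon$, to each resulting formula. We obtain at most $2^{2\delta\nu}$ matrices in $\mathcal M$, each of order at most $(1+\delta)\sqrt\nu+O(1)$ and of length polynomial in $\nu$. The given formula is unsatisfiable exactly when all of them are Q-matrices.

Since $(1+\delta)^2\le1+3\delta$, satisfiability is decided in time

$$2^{(2\delta+\gamma(1+\delta)^2)\nu+O(\sqrt\nu)}\le 2^{(\gamma+5\delta)\nu+O(\sqrt\nu)} .$$

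If $\gamma$ can be taken arbitrarily small, then $k=3$ and a small $\delta$ contradict ETH. This proves (a).

For (b), we may assume that $\varepsilon<1$. Take $\gamma=1-\varepsilon$ and $\delta=\varepsilon/10$. The running time is then $O(2^{(1-\varepsilon/3)\nu})$ for every $k$, which contradicts SETH.

For (c), run the nondeterministic algorithm on each of the matrices, and accept if every run accepts. This accepts exactly the unsatisfiable formulas within the same time bound, which contradicts NSETH. ∎

6.3. COROLLARY. *If SETH holds, the infimum of the numbers $\gamma$ for which rational Q-matrices of order $n$ can be recognized in time $2^{\gamma n^2}\ell^{O(1)}$ is exactly $1$.*

*Proof.* Combine Theorems 3.2 and 6.2(b). ∎

6.4. COROLLARY. *If ETH holds, no algorithm which is given the list of all the subdeterminants of an integer matrix decides whether it is a Q-matrix in time polynomial in the length of that list.*

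*Proof.* There are fewer than $4^n$ subdeterminants, so the list can be computed in time $4^n\ell^{O(1)}$. Such an algorithm would then contradict Theorem 6.2(a). ∎

6.5. *Note.* The exceptional row in 4.2(a) cannot be dispensed with, because a lower triangular matrix is a Q-matrix exactly when its diagonal is positive. If the diagonal is positive, (1) is solved one coordinate at a time. If $m_{ii}\le0$, take $q_i=-1$ and $q_j=1$ for $j<i$, where $i$ is the first such index. Then $z_j=0$ for $j<i$, and $w_i<0$.

6.6. *Note.* The matrices of Theorem 5.2 have entries with $O(n)$ binary digits. We do not know whether the same lower bounds hold when the entries are bounded by a polynomial in $n$, or when $M$ is symmetric.
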